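# The Complexity of Minimal Entailment in Fragments of a Rational Extension of SROEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordano and Theseider Dupré introduced **T**-minimal entailment for the description logic $\mathit{SROEL}(\sqcap,\times)$ with a typicality operator **T**. Their main theorem states that instance checking is $\Pi^P_2$-complete for arbitrary knowledge bases. In this paper we strengthen it to a dichotomy. We consider the fragments that add features of the logic to conjunction and defeasible inclusions, with role features allowed only together with existential restrictions. In each of them instance checking is P-complete or $\Pi^P_2$-complete, and we determine which. In particular, hardness holds without roles and nominals. It also holds for simple knowledge bases, where **T** occurs only in inclusions $\mathbf T(C)\sqsubseteq D$. We classify the same fragments when the ranks of named individuals are minimized as well. The problem is then complete for P, coNP, $\Pi^P_2$ or $\Pi^P_3$, and it is $\Pi^P_3$-complete for the full logic. Finally, **T**-minimal instance checking with $n$ typicality concepts takes time $2^{O(n\log n)}$ times a polynomial, and the order of this exponent is optimal under the Exponential Time Hypothesis.

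## 1 Introduction

Description logics (DLs) of the $\mathcal{EL}$ family are used for large ontologies because they admit polynomial-time reasoning. One way to let such ontologies express exceptions is to interpret them in the ranked models of Lehmann and Magidor (1992), as was done for $\mathcal{ALC}$ in (Britz et al. 2008; Giordano et al. 2015). A concept $\mathbf T(C)$ then denotes the instances of $C$ of least rank, and nonmonotonic conclusions are obtained by minimizing ranks.

Giordano and Theseider Dupré (2016) applied this approach to $\mathit{SROEL}(\sqcap,\times)$ (Krötzsch 2010). Their **T**-minimal models minimize the ranks of the concepts that occur under **T**, and their main theorem is the $\Pi^P_2$-completeness of instance checking over these models. Its reduction combines a nominal, the universal role, a typicality assertion, and typicality concepts inside conjunctions and existential restrictions. They also define a second stage of minimization, for the ranks of named individuals, without determining its complexity. Later work gave polynomial algorithms for the rational closure of restricted knowledge bases (KBs) (Giordano and Theseider Dupré 2018; Casini et al. 2019).

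In this paper we determine which features make minimal entailment hard. We start from conjunction and defeasible inclusions, admit role features only together with existential restrictions, and make no unique name assumption. We show that **T**-minimal instance checking is $\Pi^P_2$-complete when $\bot$ is available together with any one of the following:

- nominals;
- concept products $C\times D\sqsubseteq R$;
- typicality on the right-hand side of inclusions;
- typicality assertions, in the presence of roles.

In every other fragment it is in P. Hence the lower bound already holds for propositional Horn axioms with typicality, and also for simple KBs. Our proof uses a new reduction, which also closes a gap in the original one (Remark 1).

We then classify the same fragments under minimization of individual ranks. With $\bot$, each of the first three features makes this problem $\Pi^P_3$-complete. Unless the polynomial hierarchy collapses, the second stage of minimization is therefore strictly harder than the first. Finally, we show that **T**-minimal instance checking is fixed-parameter tractable in the number of typicality concepts, and we give a matching lower bound under the Exponential Time Hypothesis (ETH).

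## 2 Fragments of a rational extension of SROEL

We recall the logic of (Giordano and Theseider Dupré 2016). *Concepts* $C$ and *extended concepts* $E$ are built from concept names $A$, role names $R$ and individual names $a$:

$$C ::= A\mid\top\mid\bot\mid C\sqcap C\mid\exists R.C\mid\exists R.\mathit{Self}\mid\{a\},$$
$$E ::= C\mid\mathbf T(C)\mid E\sqcap E\mid\exists R.E .$$

A KB has three finite parts. The TBox contains inclusions $E\sqsubseteq E'$. The RBox contains axioms $R\sqsubseteq S$, $R\circ R'\sqsubseteq S$, $R\sqcap R'\sqsubseteq S$, $R\sqsubseteq C\times D$ and $C\times D\sqsubseteq R$. The ABox contains assertions $E(a)$ and $R(a,b)$. A *query* is an assertion $E(a)$.

We impose the restrictions of Krötzsch (2010) on the RBox and on the roles in $\mathit{Self}$ concepts. Under them, he proves that satisfiability and instance checking for **T**-free KBs are in P.

A *ranked interpretation* $\mathcal M$ is a classical interpretation $(\Delta,\cdot^I)$ with a function $k_{\mathcal M}$ from $\Delta$ to the ordinals. Distinct names may denote the same element. The rank $k_{\mathcal M}(C)$ of a concept is the least rank of its instances. If it has none, its rank is $\infty$, which lies above all ordinals. We put

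$$\mathbf T(C)^I=\{x\in C^I : k_{\mathcal M}(x)=k_{\mathcal M}(C)\}.$$

The other constructors and the axioms have their usual meaning.

**Definition 1.** The *core language* has concept names, $\top$ and $\sqcap$, and axioms $C\sqsubseteq D$, $\mathbf T(C)\sqsubseteq D$ and $C(a)$. A *fragment* adds a set of the following features:

- $\bot$: the bottom concept;
- $\mathcal O$: nominals;
- $\exists$: existential restrictions and role assertions;
- $\times$: axioms $C\times D\sqsubseteq R$;
- $\mathbf T_A$: assertions $\mathbf T(C)(a)$;
- $\mathbf T_L$: arbitrary extended concepts on left-hand sides;
- $\mathbf T_R$: arbitrary extended concepts on right-hand sides and in assertions;
- five further role features: $\mathit{Self}$ and each of the other four kinds of role axiom.

The feature $\times$ and the last five are allowed only together with $\exists$. Queries may use **T** and the concept constructors of the fragment. A KB is *simple* if it uses none of $\mathbf T_A,\mathbf T_L,\mathbf T_R$.

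## 3 Minimal entailment and its complexity

Fix a KB $K$ and a query $Q$. Let $\mathcal C$ be the set of concepts $C$ such that $\mathbf T(C)$ occurs in $K$ or $Q$, and let $n=|\mathcal C|$. The *concept profile* $r_{\mathcal M}$ of a model maps each $C\in\mathcal C$ to $k_{\mathcal M}(C)$. Its *individual profile* $s_{\mathcal M}$ maps each individual name $a$ of $K$ to $k_{\mathcal M}(a^I)$. Profiles are ordered pointwise, and $r<r'$ means $r\le r'$ and $r\ne r'$. The following notions are those of (Giordano and Theseider Dupré 2016, Section 3).

**Definition 2.** A model $\mathcal M$ of $K$ is:

- **T**-*complete* if every $C\in\mathcal C$ that is nonempty in some model of $K$ is nonempty in $\mathcal M$;
- **T**-*minimal* if it is **T**-complete and no **T**-complete model $\mathcal M'$ has $r_{\mathcal M'}<r_{\mathcal M}$;
- *ABox-minimal* if it is **T**-minimal and no **T**-minimal model $\mathcal M'$ has $s_{\mathcal M'}<s_{\mathcal M}$.

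We write $K\models_{\mathbf T}Q$ if $Q$ holds in all **T**-minimal models, and $K\models_{\rm AB}Q$ if it holds in all ABox-minimal models.

A model whose concept profile is below that of a **T**-complete model is itself **T**-complete. We allow gaps between the ranks used in a model. Closing the gaps preserves all extensions and raises no rank, so forbidding gaps would change neither entailment relation.

**Example 1.** In the following simple KB about work shifts, regular day shifts and regular night shifts cannot coexist:

$$\mathbf T(\top)\sqsubseteq\mathit{Regular},\qquad \mathbf T(\mathit{Day})\sqsubseteq\mathit{Busy},\qquad \mathbf T(\mathit{Night})\sqsubseteq\mathit{Quiet},$$
$$\top\times\top\sqsubseteq U,\qquad \mathit{Day}\sqcap\mathit{Regular}\sqcap\exists U.(\mathit{Night}\sqcap\mathit{Regular})\sqsubseteq\bot,\qquad \mathit{Day}(a).$$

The **T**-minimal models give $(\top,\mathit{Day},\mathit{Night})$ the ranks $(0,0,1)$ or $(0,1,0)$. In the second case $\mathit{Regular}(a)$ fails. Only in the first case can $a$ have rank 0. So $\mathit{Regular}(a)$ follows under $\models_{\rm AB}$ but not under $\models_{\mathbf T}$.

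Our main result is the following classification.

**Theorem 1.** *In each fragment of Definition 1, instance checking is complete for the class given in Table 1. The lower bounds hold for queries $A(a)$ with $A$ a concept name.*

| Case | Features present | Features absent | $\models_{\mathbf T}$ | $\models_{\rm AB}$ |
|---|---|---|---|---|
| (a) | | $\bot$ | P | P |
| (b) | $\bot$ | $\mathcal O,\times,\mathbf T_R,\exists$ | P | P |
| (c) | $\bot,\exists$ | $\mathcal O,\times,\mathbf T_R,\mathbf T_A$ | P | coNP |
| (d) | $\bot,\exists,\mathbf T_A$ | $\mathcal O,\times,\mathbf T_R$ | $\Pi^P_2$ | $\Pi^P_2$ |
| (e) | $\bot$ and at least one of $\mathcal O,\times,\mathbf T_R$ | | $\Pi^P_2$ | $\Pi^P_3$ |

*Table 1. Combined complexity of instance checking. Features not mentioned in a row are arbitrary.*

Case (e) includes the full logic and the fragment $\{\bot,\mathbf T_R\}$, which has neither roles nor nominals. It also includes $\{\bot,\mathcal O\}$ and $\{\bot,\exists,\times\}$, whose KBs are all simple.

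The second result measures the cost of $\models_{\mathbf T}$ in terms of $n$. Let $N$ be the size of $K$ and $Q$.

**Theorem 2.** *In the full logic, $K\models_{\mathbf T}Q$ can be decided in time $2^{O(n\log n)}N^{O(1)}$. Unless the ETH fails, it cannot be decided in time $2^{o(n\log n)}N^{O(1)}$, even for simple KBs without nominals whose only role axiom is $\top\times\top\sqsubseteq U$.*

The upper bounds are developed in Sections 4 and 5. The lower bounds are proved in Appendices C and D. Their main difficulty is that minimization need not give a concept the least rank it can have, since raising it may allow other concepts to drop.

**Remark 1.** This difficulty affects the reduction from positive disjunctive programs in (Giordano and Theseider Dupré 2016, Appendix B). There an individual $a$ belongs to $\mathbf T(H)$ and to a concept $P_i$ for each variable $p_i$, and $H$ is excluded from rank 0. The variable $p_i$ is read as false if $k(P_i)=0$ and as true if $k(P_i)=k(H)$. A clause excludes the models in which all its literals are read as false. The argument takes $H$ to have rank 1 in every **T**-minimal model.

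Consider the program $\{p_1\vee p_2,\ \neg p_1\vee p_2\}$, whose only minimal model is $\{p_2\}$. The ranks $(2,1,0)$ for $(H,P_1,P_2)$ are realized on three elements, because $p_1$ is then read as neither true nor false. These ranks are minimal: $k(P_1)=0$ violates the first clause, and $k(H)=k(P_1)=1$ violates the second. So $\mathbf T(P_2)(a)$ is not entailed, although $p_2$ is. The hardness statement itself is true, by Theorem 1.

## 4 Ranked models as classical models

In this section we show that fixing the concept profile reduces reasoning to the classical case. A model is *bounded* if all its elements have rank at most $n$. The first lemma is the Small Rank theorem of (Giordano and Theseider Dupré 2016), with the addition that no rank increases.

**Lemma 1.** *Every model of $K$ can be made bounded without raising any rank and without changing the extension of any extended concept in $K$ or $Q$.*

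In this section and the next, $r$ ranges over maps from $\mathcal C$ to $\{0,\dots,n,\infty\}$, and $s$ over maps from the individual names of $K$ to $\{0,\dots,n\}$.

Take fresh concept names $L_0,\dots,L_n$, where $L_i$ stands for "rank at most $i$", and fresh individual names $d_C$ for $C\in\mathcal C$. For an expression $X$, let $X^r$ result from replacing each $\mathbf T(C)$ by $C\sqcap L_{r(C)}$, or by $\bot$ if $r(C)=\infty$. Let $\Lambda(r)$ consist of

$$L_i\sqsubseteq L_{i+1}\ \ (i<n),\qquad \top\sqsubseteq L_n,\qquad C\sqcap L_i\sqsubseteq\bot\ \ (C\in\mathcal C,\ i\le n,\ i<r(C)).$$

We define two **T**-free KBs, both with the same RBox as $K$:

$$K[r]=K^r\cup\Lambda(r)\cup\{(C\sqcap L_{r(C)})(d_C): r(C)\neq\infty\},$$
$$K[r,s]=K[r]\cup\{L_{s(a)}(a): a\text{ occurs in }K\}.$$

**Proposition 1.** *Every bounded model of $K$ with concept profile $r$ expands to a model of $K[r]$ with $L_i^I=\{x:k_{\mathcal M}(x)\le i\}$, and every model of $K[r]$ arises in this way. Under this correspondence, $Q$ holds iff $Q^r$ does, and $K[r,s]$ holds iff $s_{\mathcal M}\le s$.*

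Call $r$ *minimal* if it is the concept profile of a **T**-minimal model. Call $(r,s)$ *optimal* if it is the pair of profiles of an ABox-minimal model.

**Proposition 2.**

1. *$r$ is minimal iff $K[r]$ is satisfiable and there is no $r'$ with $K[r']$ satisfiable such that $r'<r$, or such that $r'(C)\ne\infty=r(C)$ for some $C$.*
2. *$(r,s)$ is optimal iff $r$ is minimal, $K[r,s]$ is satisfiable, and $K[r',s']$ is unsatisfiable for all minimal $r'$ and all $s'<s$.*
3. *$K\models_{\mathbf T}Q$ iff $K[r]\models Q^r$ for all minimal $r$. Likewise, $K\models_{\rm AB}Q$ iff $K[r,s]\models Q^r$ for all optimal $(r,s)$.*

In cases (b)–(d), models can also be combined.

**Lemma 2.** *Suppose that $K$ and $Q$ belong to a fragment without $\mathcal O,\times,\mathbf T_R$. Let $\mathcal M$ be the disjoint union of models $\mathcal M_1,\dots,\mathcal M_m$ of $K$, where every element keeps its rank. Then $r_{\mathcal M}=\min_j r_{\mathcal M_j}$, and $\mathcal M$ is a model of $K$ in each of the following situations.*

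1. *Individuals are interpreted as in $\mathcal M_1$, and $k_{\mathcal M_1}(C)\le k_{\mathcal M_j}(C)$ for all $j$ and all assertions $\mathbf T(C)(a)$ of $K$.*
2. *$K$ has no roles, and each individual is interpreted as in a component where its rank is least.*

The proofs for this section are in Appendix A.

## 5 Deciding minimal entailment

Each test on $K[r]$ or $K[r,s]$ takes polynomial time. By Proposition 2(1), minimality of $r$ is therefore in coNP, and by Proposition 2(2), optimality of $(r,s)$ is in $\Pi^P_2$. To refute an entailment, we guess the profile or pair, verify it with an oracle, and apply Proposition 2(3). This recovers the known $\Pi^P_2$ bound for $\models_{\mathbf T}$ and places $\models_{\rm AB}$ in $\Pi^P_3$.

There are $(n+2)^n$ maps $r$. Testing all of them and comparing them in pairs gives the running time in Theorem 2.

In the first three cases of Table 1 the concept profile need not be guessed.

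**Proposition 3.** *In cases (a)–(c) one can compute in polynomial time a map $\rho$ which, if $K$ is satisfiable, is the only minimal profile. In cases (a) and (b), a satisfiable $K$ also has only one optimal pair, and it is computable in polynomial time.*

If $K$ is unsatisfiable then so is $K[\rho]$, and all queries are entailed. Proposition 3 thus gives all the polynomial upper bounds in Table 1.

Call $(r,s)$ *locally optimal* if $r$ is minimal, $K[r,s]$ is satisfiable, and $K[r,s']$ is unsatisfiable whenever $s'$ results from $s$ by lowering one positive value by 1. For minimal $r$, this condition can be checked in polynomial time.

**Proposition 4.** *In cases (c) and (d), a pair is optimal iff it is locally optimal.*

Hence $\models_{\rm AB}$ is in $\Pi^P_2$ in case (d). In case (c), where $r$ can be computed, it is in coNP. This completes the upper bounds of Theorem 1. Propositions 3 and 4 are proved in Appendix B.

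**Remark 2.** Locally optimal pairs are obtained by minimizing concept ranks and individual ranks lexicographically, so that individuals are compared only between models with equal concept profiles. This is the combination used in the *asprin* specification of (Giordano and Theseider Dupré 2016, Section 5). In general it differs from Definition 2. In Example 1, the profile $(0,1,0)$ with $a$ at rank 1 is locally optimal but not optimal. Entailment over locally optimal pairs is always in $\Pi^P_2$. By Theorem 1, in case (e) there is no polynomial many-one reduction of $\models_{\rm AB}$ to it, or to any other $\Pi^P_2$ problem, unless $\Pi^P_2=\Pi^P_3$.

## 6 Conclusions and Related Work

We have determined the complexity of instance checking under **T**-minimal and ABox-minimal entailment for all fragments of Definition 1. Typicality on left-hand sides, local reflexivity and the role axioms other than $C\times D\sqsubseteq R$ never affect it. With $\bot$, each of nominals, concept products and typicality on right-hand sides already gives the complexity of the full logic.

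The closest work is (Giordano and Theseider Dupré 2016), from which we take the semantics and the Small Rank argument. Their later paper (2018) proves $\Pi^P_2$-hardness under the minimal *canonical* model semantics and asks whether a similar proof exists for simple KBs. Theorem 1 settles the corresponding question for the **T**-minimal semantics. We make no claim about the canonical one.

Polynomial procedures for rational closure are known for simple KBs (Giordano and Theseider Dupré 2018), for nominal safe $\mathcal{ELO}_\bot$ (Casini et al. 2019) and for DL-Lite (Casini and Straccia 2026). The algorithm behind Proposition 3 is a variant of the same ranking construction, which goes back to Lehmann and Magidor (1992). It also covers arbitrary left-hand occurrences of **T** and, in the absence of roles, typicality assertions. Disjoint unions of ranked models are a standard tool (Britz et al. 2019), and Bonatti (2019) shows how rational closure depends on them.

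Booth et al. (2019) observe that free use of typicality produces several minimal models already in propositional logic. Giordano et al. (2011) give complexity bounds for $\mathcal{EL}^\bot$ with typicality under a different, preferential minimization. Our main reduction adapts the saturation technique of Eiter and Gottlob (1995) to ranks. The conflict between individuals in our coNP lower bound is of the kind illustrated in (Giordano et al. 2015) and in Example 3 of (Giordano and Theseider Dupré 2016).

The lower bounds for $\{\bot,\mathcal O\}$ use models in which different names denote one element. We leave open the complexity of that fragment under the unique name assumption.

## Appendix A Proofs for Section 4

**Proof of Lemma 1.** Write $k$ for the rank function, and let $\Theta$ be the set of ranks of the nonempty concepts in $\mathcal C$. Put
$$k'(x)=|\{\theta\in\Theta:\theta<k(x)\}|.$$
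Then $k'(x)\le n$ and $k'(x)\le k(x)$. Let $C\in\mathcal C$ be nonempty. Its typical instances all receive the same new rank. Any other instance receives a larger one, because $k(C)\in\Theta$ is counted for it in addition. So $\mathbf T(C)$ keeps its extension, and hence so does every extended concept in $K$ or $Q$. ∎

**Proof of Proposition 1.** Given a bounded model with profile $r$, interpret $L_i$ as stated and $d_C$ as a typical instance of $C$ whenever there is one. Then $\Lambda(r)$ and the assertions about the $d_C$ hold.

Conversely, given a model of $K[r]$, put $k(x)=\min\{i:x\in L_i^I\}$. By $\Lambda(r)$, this is well defined, $L_i^I=\{x:k(x)\le i\}$, and $k(C)\ge r(C)$. The assertions about the $d_C$ give $k(C)\le r(C)$.

In both directions $\mathbf T(C)$ and $\mathbf T(C)^r$ have the same extension for all $C\in\mathcal C$. So every axiom of $K$, and the query, holds iff its translation does. Finally, $L_{s(a)}(a)$ says that $k(a^I)\le s(a)$. ∎

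**Proof of Proposition 2.** Applying Lemma 1 to a **T**-minimal model cannot lower its concept profile, so the result is **T**-minimal with the same concept profile. Applying it to an ABox-minimal model preserves both profiles for the same reason. The lemma also preserves the truth value of $Q$. Hence counterexamples to $Q$, preferred models and witnesses for the satisfiability of concepts may all be taken bounded.

Item 1 and the first half of item 3 are now Definition 2, translated by Proposition 1.

For item 2, an optimal pair satisfies the stated conditions, since a model of $K[r',s']$ with $r'$ minimal is **T**-minimal and has individual profile at most $s'$. Conversely, assume the conditions and take any model $\mathcal M$ of $K[r,s]$. It is **T**-minimal and $s_{\mathcal M}\le s$. The last condition with $r'=r$ gives $s_{\mathcal M}=s$. The same condition with arbitrary $r'$ shows that $\mathcal M$ is ABox-minimal. This proves item 2. As it applies to every model of $K[r,s]$, it also proves the second half of item 3. ∎

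**Proof of Lemma 2.** By induction, every **T**-free concept without nominals is evaluated separately in each component. This gives the formula for $r_{\mathcal M}$. It also shows that a typical instance of $C$ in $\mathcal M$ is typical in its own component.

The constructors are monotone. So an instance in $\mathcal M$ of the left-hand side of an inclusion is an instance of it in its own component. It therefore belongs to the right-hand side, which is **T**-free. Role axioms other than $C\times D\sqsubseteq R$ are preserved because no role connects different components.

In both situations the **T**-free assertions are inherited from the components. If $\mathbf T(C)(a)\in K$, then $a$ is an instance of $C$ of rank $k_{\mathcal M_j}(C)$ in each $\mathcal M_j$. In both situations the component chosen for $a$ minimizes this rank, so the assertion holds in $\mathcal M$. ∎

## Appendix B Proofs for Section 5

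**Proof of Proposition 3.** In case (a), take a single element of rank 0 and make all concept names and roles full. Every extended concept without $\bot$ is then full, so this is a model of $K$. Its two profiles are zero, which proves both claims.

In cases (b) and (c), let $K_0$ be $K$ with each assertion $\mathbf T(C)(a)$ replaced by $C(a)$. For $\rho:\mathcal C\to\{0,\dots,n,\infty\}$, put $J(\rho)=K_0^\rho\cup\Lambda(\rho)$. Say that a concept $C$ with $\rho(C)\neq\infty$ *passes* if

$$J(\rho)\cup\{(C\sqcap L_{\rho(C)})(d_C)\}\cup\{L_{\rho(C)}(a):\mathbf T(C)(a)\in K\}$$

is satisfiable. Start with $\rho=0$. While some $C$ with $\rho(C)\neq\infty$ does not pass, increase $\rho(C)$ by one, where $\infty$ follows $n$. There are at most $n(n+1)$ increases, so this takes polynomial time.

We claim that $\rho\le r_{\mathcal M}$ holds throughout, for every bounded model $\mathcal M$ of $K$. Assume it holds at some stage, and interpret the $L_i$ in $\mathcal M$ as in Proposition 1. Then $\Lambda(\rho)$ holds. Each $\mathbf T(D)^\rho$ is either equal to $\mathbf T(D)$ or empty. Since **T** occurs in $K_0$ only on left-hand sides, $\mathcal M$ satisfies $J(\rho)$. If moreover $r_{\mathcal M}(C)=\rho(C)\neq\infty$, then $\mathcal M$ shows that $C$ passes. So each increase preserves the claim.

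Let $K$ be satisfiable and let $\rho$ be the final map. Take a bounded model of $K$, which satisfies $J(\rho)$ as just shown, together with one model of each final test. Rank their elements by the $L_i$, and form their disjoint union. Apply Lemma 2 to the **T**-free KB $J(\rho)$, using situation 1 in case (c) and situation 2 in case (b). Interpret each $d_C$ as in the test model for $C$.

This union satisfies $J(\rho)$ and the assertions about the $d_C$. In case (b), suppose also that $\mathbf T(C)(a)\in K$. Then $\rho(C)\neq\infty$ by the claim, and $a$ has rank at most $\rho(C)$ in the test model for $C$. So $(C\sqcap L_{\rho(C)})(a)$ holds in the union.

In both cases the union is thus a model of $K[\rho]$. Hence $\rho$ is the profile of a model of $K$. By the claim and Lemma 1, it is below the profile of every model. It is therefore the only minimal profile.

In case (b), let $s(a)$ be the least $i$ such that $K[\rho]\cup\{L_i(a)\}$ is satisfiable. Every **T**-minimal model has individual profile at least $s$. Lemma 2(2) combines models attaining the separate values $s(a)$ into one model with profiles $(\rho,s)$. So this is the only optimal pair. ∎

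**Proof of Proposition 4.** Optimal pairs are locally optimal by Proposition 2(2). Let $(r,s)$ be locally optimal. Raising $s'$ weakens $K[r,s']$, so $K[r,s']$ is unsatisfiable for every $s'<s$. In particular, a model $\mathcal M_2$ of $K[r,s]$ has individual profile exactly $s$.

Suppose that a bounded **T**-minimal model $\mathcal M_1$ has $s_{\mathcal M_1}<s$. For each assertion $\mathbf T(C)(a)$ of $K$,
$$k_{\mathcal M_1}(C)=s_{\mathcal M_1}(a)\le s(a)=k_{\mathcal M_2}(C).$$
By Lemma 2(1), some model has profile $\min(r_{\mathcal M_1},r)$. Both profiles are minimal, so $r_{\mathcal M_1}=r$. Then $K[r,s_{\mathcal M_1}]$ is satisfiable, a contradiction. ∎

## Appendix C Proof of Theorem 1: Lower Bounds

A query $C(a)$ with $C$ **T**-free can be replaced by $G(a)$ after adding $C\sqsubseteq G$ for a fresh name $G$. Indeed, every model expands by $G^I=C^I$ without changing its profiles. So it suffices to use **T**-free queries without nominals.

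We use the following standard results on formulas $\psi$ in disjunctive normal form (DNF). Validity is coNP-complete, truth of $\exists P\,\forall Z\,\psi$ is $\Sigma^P_2$-complete, and truth of $\forall X\,\exists Y\,\forall Z\,\psi$ is $\Pi^P_3$-complete (Wrathall 1976). We may assume that $Z$ and all terms of $\psi$ are nonempty. Assignments are identified with their sets of true variables.

### C.1 Cases (a)–(c)

For KBs and queries without **T**, both entailment relations are classical entailment. The core language expresses entailment from definite Horn clauses, which is P-hard under logspace reductions (Jones and Laaser 1976).

For coNP-hardness in case (c), let $\psi$ be a DNF. Take the inclusions

$$\mathbf T(\top)\sqsubseteq B,\qquad B\sqcap\exists R.B\sqsubseteq\bot,\qquad \exists S_{l_1}.B\sqcap\dots\sqcap\exists S_{l_j}.B\sqsubseteq G,$$

the last for each term $l_1\wedge\dots\wedge l_j$. Add the assertions $R(a_x,a_{\neg x})$ for each variable $x$ and $S_l(a,a_l)$ for each literal $l$.

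An assignment $\sigma$ gives a model $\mathcal M_\sigma$ whose elements are these individuals. The individual $a$ and those $a_l$ with $l$ true have rank 0 and make up $B$. The others have rank 1. Roles are as asserted, and $G$ is $\{a\}$ if $\sigma\models\psi$ and empty otherwise.

In no model do $a_x$ and $a_{\neg x}$ both have rank 0. So the individual profiles of the ABox-minimal models are exactly those of the $\mathcal M_\sigma$. If $\psi$ is valid, every model with such a profile satisfies $G(a)$. Otherwise some $\mathcal M_\sigma$ refutes it. Hence $K\models_{\rm AB}G(a)$ iff $\psi$ is valid.

### C.2 A system of rank constraints

Let $\psi$ be a DNF over disjoint sets of variables $P$ and $Z$. Put

$$V=\{o,c,h,w\}\cup\{p_x,\ p_{\neg x},\ q_x : x\in P\cup Z\}.$$

Let $\preceq$ be the partial order on $V$ generated by:

- $o\preceq v\preceq h$ for all $v\in V$;
- $c\preceq p_l$ and $q_x\preceq p_l$ for all $x\in P\cup Z$ and $l\in\{x,\neg x\}$;
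- $w\preceq q_z$ for all $z\in Z$.

We use the following *rules* $S\Rightarrow t$, where $S\subseteq V$ and $t\in V\cup\{\bot\}$:

- (R1) $\{o,c\}\Rightarrow\bot$;
- (R2) $\{c,p_{\neg x}\}\Rightarrow q_x$, for each $x\in P\cup Z$;
- (R3) $\{c,q_x,p_x\}\Rightarrow\bot$, for each $x\in P\cup Z$;
- (R4) $\{h,p_{l_1},\dots,p_{l_j}\}\Rightarrow w$, for each term $l_1\wedge\dots\wedge l_j$ of $\psi$.

Each body $S$ has a $\preceq$-greatest element $g(S)$, and $t\preceq g(S)$ whenever $t\neq\bot$.

A *solution* is an order-preserving map $r$ from $V$ to the ordinals with the following property: if $r$ is constant on the body of a rule $S\Rightarrow t$, then $t\ne\bot$ and $r(t)$ has that same value.

We define two families of maps, all with $r(o)=0$ and $r(c)=1$. A true variable $x$ is *encoded* by giving $(p_x,p_{\neg x},q_x)$ the values $(2,1,1)$, and a false one by the values $(1,2,0)$.

- For $\sigma\subseteq P\cup Z$, the map $r_\sigma$ encodes $\sigma$ and has $r_\sigma(w)=0$. It has $r_\sigma(h)=3$ if $\sigma\models\psi$, and $r_\sigma(h)=2$ otherwise.
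- For $\pi\subseteq P$, the *saturated* map $r^\pi$ encodes $\pi$ on $P$. It gives the value 2 to $h$, to $w$, and to $p_z,p_{\neg z},q_z$ for all $z\in Z$.

Call $\pi\subseteq P$ *good* if $\pi\cup\gamma\models\psi$ for all $\gamma\subseteq Z$.

**Lemma 3.** *The minimal solutions are the maps $r_\sigma$ for all $\sigma$ and the maps $r^\pi$ for good $\pi$. Every solution is above one of them.*

*Proof.* All maps in the two families preserve the order and satisfy (R1)–(R3), by inspection of the values. The map $r^\pi$ satisfies (R4) because $r^\pi(w)=r^\pi(h)$. The map $r_\sigma$ is not constant on any body of (R4). If $r_\sigma(h)=3$, no $p_l$ has the value 3. If $r_\sigma(h)=2$, every term has a false literal $l$, and $r_\sigma(p_l)=1$.

Now let $r$ be any solution. By (R1), $r(c)\ge1$. Put $\sigma=\{x:r(p_{\neg x})=r(c)\}$. If $x\in\sigma$, then (R2) gives $r(q_x)=r(c)$, and (R3) then gives $r(p_x)>r(c)$. If $x\notin\sigma$, then $r(p_{\neg x})>r(c)$ and $r(p_x)\ge r(c)$. Thus $r\ge r_\sigma$ except possibly at $h$, and $r(h)\ge2$.

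If $r\not\ge r_\sigma$, it follows that $r(h)=2$ and $\sigma\models\psi$. For a term true under $\sigma$, the map $r$ then has the constant value 2 on the body of (R4). So $r(w)=2$. By order preservation, $q_z$, $p_z$ and $p_{\neg z}$ have the value 2 for all $z\in Z$. Hence $r\ge r^{\sigma\cap P}$.

It remains to compare the maps in the two families. Distinct maps in the same family are incomparable, because of their values on the $p_l$. We never have $r^\pi\le r_\sigma$, because of $w$. Finally, $r_\sigma\le r^\pi$ iff $\sigma\cap P=\pi$ and $\sigma\not\models\psi$. ∎

### C.3 Four realizations, and $\Pi^P_2$-hardness

Take concept names $A_v,B_v$ and individual names $a_v$ for $v\in V$. Let $B_S$ be the conjunction of the $B_u$ with $u\in S$, and let $W=\{w\}\cup\{q_x:x\in P\cup Z\}$. We define four versions of a KB $K$. Each contains:

- $A_v\sqsubseteq A_u$ for $u\preceq v$;
- $\mathbf T(A_v)\sqsubseteq B_v$ for $v\in V$;
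- $B_S\sqsubseteq\bot$ for each rule $S\Rightarrow\bot$;
- $\mathrm{Eq}(B_S,g(S),t)$ for each rule $S\Rightarrow t$ with $t\in V$.

The axiom $\mathrm{Eq}(D,g,t)$ and the additional axioms depend on the version.

| Version | Fragment | $\mathrm{Eq}(D,g,t)$ | Additional axioms |
|---|---|---|---|
| 1 | $\bot,\mathbf T_R$ | $D\sqsubseteq\mathbf T(A_t)$ | $H\sqsubseteq\mathbf T(A_w)$ and $H(a_w)$ |
| 2 | $\bot,\mathcal O$ | $D\sqsubseteq\{a_t\}$ | $B_t\sqsubseteq\{a_t\}$ for $t\in W$ |
| 3 | $\bot,\exists,\times$ | $A_t\sqcap\exists U.D\sqsubseteq A_g$ | $\top\times\top\sqsubseteq U$ |
| 4 | $\bot,\exists,\mathbf T_A$ | $A_t\sqcap\exists U.D\sqsubseteq A_g$ | $\mathbf T(A_v)(a_v)$ and $U(a_u,a_v)$ for $u,v\in V$ |

Every fragment in case (d) or (e) contains one of these four. We have $\mathcal C=\{A_v:v\in V\}$, and we regard concept profiles as maps on $V$.

**Lemma 4.** *In each version, the minimal profiles are exactly the minimal solutions.*

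*Proof.* Let $r$ be a minimal solution, so that its values are at most 3. Its *chain model* has domain $\{0,\dots,4\}$, rank function $k(i)=i$, and

$$A_v^I=\{i:i\ge r(v)\},\qquad B_v^I=\{r(v)\},\qquad a_v^I=r(v),\qquad H^I=\{r(w)\},$$

with $U$ total. Here $\mathbf T(A_v)^I=B_v^I$. For a rule $S\Rightarrow t$, the set $B_S^I$ is empty unless $r$ is constant on $S$. In that case $t\neq\bot$, $B_S^I=\{r(t)\}$ and $A_t^I=A_{g(S)}^I$. So the chain model satisfies all four versions and has profile $r$. In particular, a model is **T**-complete iff all $A_v$ are nonempty in it.

Conversely, let $r$ be the profile of a **T**-complete model. We show that it is a solution. It preserves the order by the inclusions $A_v\sqsubseteq A_u$. Suppose that it is constant on the body of $S\Rightarrow t$, and write $g=g(S)$. Choose $e\in\mathbf T(A_g)^I$, taking $e=a_g^I$ in version 4. For each $u\in S$, the element $e$ is an instance of $A_u$ of rank $r(u)$. So $e\in B_S^I$, and hence $t\neq\bot$. We obtain $r(t)=r(g)$ as follows.

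- In version 1, $e$ is a typical instance of $A_t$.
- In version 2, both $e$ and every typical instance of $A_t$ equal $a_t^I$.
- In versions 3 and 4, choose a typical instance of $A_t$, taking $a_t^I$ in version 4. It has $e$ as a $U$-successor, so it belongs to $A_g$. Thus $r(g)\le r(t)$, and $t\preceq g$ gives the converse.

So the profiles of **T**-complete models are solutions, and they include all minimal solutions. The claim follows from Lemma 3. ∎

In versions 1, 2 and 4, $a_w$ is a typical instance of $A_w$ in every **T**-complete model. For these versions let $Q$ be $B_o(a_w)$. For version 3 let $Q$ be $(\exists U.(B_o\sqcap B_w))(a_w)$.

In a model with profile $r_\sigma$, the typical instances of $A_w$ have rank 0 and belong to $A_o$. They therefore belong to $B_o$, and $Q$ holds. In the chain model of $r^\pi$, the query fails. By Lemmas 3 and 4,

$$K\models_{\mathbf T}Q\iff\text{no }\pi\text{ is good}\iff\exists P\,\forall Z\,\psi\text{ is false}.$$

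This proves $\Pi^P_2$-hardness of $\models_{\mathbf T}$ in cases (d) and (e).

In version 4, every model gives each $a_v$ the rank of $A_v$. So every **T**-minimal model is ABox-minimal, and $\models_{\rm AB}$ is $\Pi^P_2$-hard in case (d).

### C.4 $\Pi^P_3$-hardness in case (e)

Let $\Phi=\forall X\,\exists Y\,\forall Z\,\varphi$, with $\varphi$ in DNF. Take a new variable $y_0$ and put

$$P=X\cup Y\cup\{y_0\},\qquad \psi=\varphi\vee\Big(y_0\wedge\bigwedge_{y\in Y}y\Big).$$

Build version 1, 2 or 3 of $K$ for $\psi$, and let $V'=W\cup\{p_{\neg x}:x\in X\}$. With a new concept name $F$ and a new individual $b$, add

$$A_v(a_v)\ \ (v\in V'),\qquad A_h(b),\qquad F(b),\qquad \mathrm{Eq}(F\sqcap B_h,h,w).$$

The individuals of the resulting KB $K'$ are $b$ and the $a_v$ with $v\in V'$. The query $Q'$ is $B_o(a_{q_{y_0}})$.

*The ABox-minimal models.* For a minimal solution $r$, define an individual profile $\iota(r)$ by $\iota(r)(a_v)=r(v)$ and

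$$\iota(r)(b)=\begin{cases}r(h)&\text{if }r(w)=r(h),\\ r(h)+1&\text{otherwise.}\end{cases}$$

Extend the chain model of $r$ by $b^I=\iota(r)(b)$ and $F^I=\{b^I\}$. Then $F\sqcap B_h$ is empty unless $r(w)=r(h)$, so the new axioms hold. Thus $K'$ has the same minimal profiles as $K$, and the chain model has individual profile $\iota(r)$.

Every model of $K'$ with concept profile $r$ has individual profile at least $\iota(r)$. For $a_v$ this follows from $A_v(a_v)$. For $b$, the assertion $A_h(b)$ gives rank at least $r(h)$. If the rank is exactly $r(h)$, then $b$ is a typical instance of $A_h$ and belongs to $F\sqcap B_h$. The argument of Lemma 4 with $e=b^I$ then gives $r(w)=r(h)$.

Say that a minimal solution $r$ *survives* if no minimal solution $r'$ has $\iota(r')<\iota(r)$. By the preceding two paragraphs, the ABox-minimal models are exactly the models with profiles $(r,\iota(r))$ for a surviving $r$.

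If $r(q_{y_0})=0$, then in every such model $a_{q_{y_0}}$ is an instance of $A_o$ of rank 0, so $Q'$ holds. If $r(q_{y_0})=1$, the chain model refutes $Q'$. Therefore

$$K'\not\models_{\rm AB}Q'\iff\text{some surviving solution encodes }y_0\text{ as true}.\tag{1}$$

*Unsaturated solutions.* Let $y_0\in\sigma$ and $\sigma'=\sigma\setminus\{y_0\}$. Since $y_0$ occurs only positively in $\psi$, we have $r_{\sigma'}(h)\le r_\sigma(h)$. So the value for $b$ does not increase when $\sigma$ is replaced by $\sigma'$. On $V'$ the two maps differ only at $q_{y_0}$, where the value decreases. Hence $\iota(r_{\sigma'})<\iota(r_\sigma)$, and $r_\sigma$ does not survive.

*Saturated solutions.* The value for $b$ is 2 in every $\iota(r^\pi)$ and at least 3 in every $\iota(r_\sigma)$. So only a saturated solution can prevent $r^\pi$ from surviving. The values on $q_x$ for $x\in P$, and on $p_{\neg x}$ for $x\in X$, show that

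$$\iota(r^{\pi'})<\iota(r^\pi)\iff\pi'\subsetneq\pi\ \text{ and }\ \pi'\cap X=\pi\cap X .$$

By (1), $Q'$ is not entailed iff some good $\pi$ containing $y_0$ is inclusion-minimal among the good assignments that agree with it on $X$.

Suppose that $\Phi$ is false, as witnessed by $\alpha\subseteq X$. An assignment that agrees with $\alpha$ on $X$ is then good iff it satisfies the added term. So $\alpha\cup Y\cup\{y_0\}$ is the only good one, and $Q'$ is not entailed.

Suppose that $\Phi$ is true, and let $\pi$ be good with $y_0\in\pi$. If $Y\not\subseteq\pi$, the added term is false under $\pi$, so $\pi\setminus\{y_0\}$ is good too. If $Y\subseteq\pi$, the truth of $\Phi$ gives $\beta\subseteq Y$ such that $(\pi\cap X)\cup\beta$ is good. In either case a proper subset of $\pi$ is good and agrees with $\pi$ on $X$. So $Q'$ is entailed.

Thus $K'\models_{\rm AB}Q'$ iff $\Phi$ is true. This completes the proof of Theorem 1. ∎

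## Appendix D Proof of Theorem 2: Lower Bound

The problem $m\times m$ Permutation Clique takes a graph on $\{0,\dots,m-1\}^2$. It asks for a permutation $\tau$ such that the vertices $(i,\tau(i))$ form a clique. Under the ETH it cannot be solved in time $2^{o(m\log m)}$ (Lokshtanov et al. 2018, Corollary 2.6). We may assume that $m\ge2$ and that no edge lies within a row or a column.

For $i,j<m$, take concept names $D_i,B_i,Y_i,C_j$ and $F$. Write $X_{ij}$ for $\exists U.(B_i\sqcap C_j)$. The KB $K$ consists of $\top\times\top\sqsubseteq U$ and the following inclusions:

1. $\mathbf T(D_i)\sqsubseteq B_i$, $\ \mathbf T(C_j)\sqsubseteq\top$, $\ \mathbf T(F)\sqsubseteq\top$, $\ C_j\sqsubseteq D_0$ and $F\sqsubseteq D_0$;
2. $D_{i+1}\sqsubseteq D_i$ and $D_{i+1}\sqcap B_i\sqsubseteq\bot$, for $i<m-1$;
3. $C_{j'}\sqcap D_i\sqcap X_{ij}\sqsubseteq D_{i+1}$, for $i<m-1$ and $j'\neq j$;
4. $X_{ij}\sqcap X_{i'j'}\sqsubseteq\bot$, for distinct nonadjacent vertices $(i,j)$ and $(i',j')$;
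5. $X_{ij}\sqsubseteq Y_i$, and $Y_0\sqcap\dots\sqcap Y_{m-1}\sqcap F\sqcap B_0\sqsubseteq\bot$.

The query $Q$ is $(\exists U.(F\sqcap B_0))(a)$. The KB is simple, its size is polynomial in $m$, and $n=2m+1$. It suffices to show that $K\not\models_{\mathbf T}Q$ iff the graph has a permutation clique. In any model, each $X_{ij}$ is either empty or the whole domain.

*Suppose that there is no permutation clique.* The concept $F$ is satisfiable, as shown by one element that belongs exactly to $F$, $D_0$ and $B_0$. So $F$ and $D_0$ are nonempty in every **T**-minimal model. Assume that such a model refutes $Q$. Then $k(F)>k(D_0)$, since otherwise a typical instance of $F$ would belong to $B_0$.

By 4, the pairs $(i,j)$ with $X_{ij}$ nonempty form a clique, and this clique must miss some row. Reinterpret each $Y_i$ as the union of the $X_{ij}$ over $j$, so that some $Y_i$ is empty. Then add a typical instance of $D_0$ to $F$. The result is a model in which $F$ has lower rank and the rest of the profile is unchanged. This contradicts minimality, so $K\models_{\mathbf T}Q$.

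*Suppose that $\tau$ gives a permutation clique.* On the domain $\{0,\dots,m-1\}$ with $k(i)=i$, put

$$D_i^I=\{i,\dots,m-1\},\qquad B_i^I=C_{\tau(i)}^I=\{i\},\qquad F^I=\{1\},$$

and make $U$ and all $Y_i$ full. Then $X_{ij}$ is nonempty iff $j=\tau(i)$, and axioms 1–5 hold. This model is **T**-complete and refutes $Q$.

To see that it is **T**-minimal, take any model whose profile is pointwise at most this one, and write $k'$ for its rank function. By 1 and 2, $k'(D_{i+1})>k'(D_i)$. Hence $k'(D_i)=i$ for all $i$.

We show by induction on $i$ that $C_{\tau(i')}$ is included in $D_i$ for all $i'\ge i$. For $i=0$ this is an axiom. Assume it holds for $i$. Then $C_{\tau(i)}$ is included in $D_i$ and has rank at most $i$. So its rank is exactly $i$, and its typical instances belong to $B_i$. Thus $X_{i,\tau(i)}$ is full. If $i<m-1$, axiom 3 gives the statement for $i+1$.

It follows that $k'(C_{\tau(i)})=i$ and that $Y_i$ is full, for every $i$. An instance of $F$ of rank 0 would be a typical instance of $D_0$ and would violate 5. So $k'(F)=1$, and the two profiles are equal. Hence $K\not\models_{\mathbf T}Q$. ∎
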